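# What invariants are worth to an isotropic kernel: exact learning curves on random inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the test error $\epsilon$ of ridgeless kernel regression on $p$ uniformly random points of a $d$-dimensional torus, $d\ge2$, up to a factor $1+o(1)$. The Teacher and the Student may have any finite smoothness. (i) The exponent and the prefactor are governed by one function, defined by a variational problem on the Poisson process. (ii) If the Teacher has smoothness exponent $\theta$, below saturation, and depends on only $d_\parallel$ variables, the error is multiplied by $\frac{\Gamma(d/2)\Gamma((d_\parallel+\theta)/2)}{\Gamma(d_\parallel/2)\Gamma((d+\theta)/2)}$, whatever the Student. A similar formula holds for curved invariants. (iii) Compressing the invariant directions by a factor $\lambda\ll p^{1/d_\parallel}$ is asymptotically equivalent to multiplying $p$ by $\lambda^{d-d_\parallel}$. At $\lambda=p^{1/d_\parallel}$ the error has the optimal order $p^{-\theta/d_\parallel}$. (iv) For a given compression, no choice of training points or fitting rule gains more than a constant factor.

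## 1 Introduction and related works

The amount of data that a task requires is read off its learning curve, which often has the form $\epsilon\approx Cp^{-\beta}$. Reaching an error $\epsilon$ then takes $(C/\epsilon)^{1/\beta}$ examples. When $\beta$ is of order $1/d$, a moderate change of $C$ changes this number exponentially in $d$. To know whether a method benefits from the invariants of a task, one therefore needs $C$ as well as $\beta$.

Paccolat, Spigler and Wyart [1] studied a Gaussian target that depends on $d_\parallel\le d$ coordinates and whose spectrum decays as $|w_\parallel|^{-d_\parallel-\theta}$. It is interpolated with a Student kernel whose Fourier transform decays as $|w|^{-\alpha}$. Their main theorem states that, for training points on a square lattice, $\beta=\min(\theta,2\alpha)/d$.

This leaves three questions open.

(i) The lattice contains only $p^{d_\parallel/d}$ distinct values of $x_\parallel$, so it limits every algorithm. What happens on random inputs, where all $p$ values differ?

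(ii) How does the prefactor depend on $d_\parallel$?

(iii) What does compression of the invariants achieve in regression? In [1] it is treated only for classification, by scaling arguments.

### 1.1 Our contribution

In Section 2 we give an asymptotic equivalent of $\epsilon$ for independent uniform inputs (Theorem 1). It covers Students that are smoother or rougher than the Teacher, the saturated regime $\theta>2\alpha$, and the case $\theta=2\alpha$, where a logarithm appears.

In Section 3 we obtain the effect of linear and curved invariants in closed form (Theorem 2).

In Section 4 we let the compression grow with $p$ and find the learning curve as a function of both parameters (Theorem 3). The exponent then takes every value between $\theta/d$ and $\theta/d_\parallel$. A matching lower bound holds for all combinations of $p$ translates of the Student kernel.

The proofs are in the appendices.

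### 1.2 Related works

*Regular designs.* The theorem of [1] builds on the aliasing computations of [2,3], which require a lattice. Exact constants are classical in one dimension [4]. Sharp orders for quasi-uniform points are given in [5,6,7]. For a Student smoother than the Teacher, the bounds of Tuo and Wang [5] contain a power of the mesh ratio, which diverges on random points.

*Random designs.* The closest rigorous results are those of Li, Zhang and Lin [8] and of Long, Peng and Wu [9]. With a suitable ridge they obtain the noiseless rate, up to a small power of $p$ and up to logarithms respectively, and [9] proves saturation. Krieg and Sonnleitner [10] show that random points allow the optimal order on Sobolev classes. Approximate mode-by-mode formulas were proposed in [11,12], and are proved in [13] under concentration hypotheses on the eigenfunctions, which we do not assume. We know of no earlier asymptotic equivalent of the noiseless ridgeless curve for these kernels on random inputs in fixed dimension $d\ge2$.

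*Methods.* Lemma 1 is a form of the known inequality for functions with scattered zeros [14], and (A2) is the identity behind Schaback's doubling of the rate [15]. The stationary variational problem is in the tradition of stochastic homogenization [16]. Measuring the effect of resampling through a Green function is inspired by [17]. Random fractional obstacles are homogenized, in a different regime, in [18]. Appendix C uses test functions that avoid the centers, as in saturation theorems [19]. Appendix D uses the eigenvalue lower bound of average-case analysis [4] and ridge leverage scores [20].

## 2 Kernel regression: Teacher and Student on random inputs

The training set $X$ consists of $p$ independent uniform points of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. The Student kernel is $K_S(x)=\sum_{w\in2\pi\mathbb Z^d}\tilde K_S(w)e^{iw\cdot x}$. We assume that $\tilde K_S$ is even, continuous and positive on $\mathbb R^d$, and that

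$$|w|^{\alpha}\tilde K_S(w)\to1\quad\text{as }|w|\to\infty,\qquad \alpha=d+\theta_S>d.\tag{1}$$

Multiplying a kernel by a constant does not change the prediction, so this covers the periodized Laplace and Matérn kernels of any bandwidth.

The target $Z_T$ is a continuous real function, either fixed or random and independent of $X$. The prediction $I_XZ_T$ is the combination of the functions $K_S(\cdot-x)$, $x\in X$, that equals $Z_T$ on $X$. The test error is

$$\epsilon=\mathbb E\int_{\mathbb T^d}|Z_T-I_XZ_T|^2 .$$

Let $S(w)=\mathbb E|\hat Z_T(w)|^2$ be the power spectrum, assumed summable, and let $\tau(R)=\sum_{|w|>R}S(w)$. We call the target

- *rough* if $\tau(R)\sim AR^{-\theta}$ with $A>0$ and $0<\theta<2\alpha$;
- *critical* if the same holds with $\theta=2\alpha$;
- *smooth* if $B=\sum_wS(w)\tilde K_S(w)^{-2}$ is finite and positive.

Throughout, $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between two positive constants.

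We now define the function that governs the error. Write $e_\xi(x)=e^{i\xi\cdot x}$, $\Delta_zu=u(\cdot+z)-u$ and $N=\lfloor\alpha/2\rfloor+1$. Define the energy density

$$D_u(x)=c_N\int_{\mathbb R^d}|\Delta_z^Nu(x)|^2\,|z|^{-d-\alpha}\,dz,$$

where $c_N$ is chosen so that $D_{e_\xi}=|\xi|^\alpha$.

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. A random continuous function $u:\mathbb R^d\to\mathbb C$ is *$\xi$-admissible* if it vanishes on $\Pi$, the pair $(\Pi,e_{-\xi}u)$ is stationary, and $\mathbb E|u(0)|^2+\mathbb ED_u(0)<\infty$. We set

$$\Phi(|\xi|)=\mathbb E|u(0)|^2,\quad\text{where $u$ is admissible and minimizes }J_\xi(u)=\mathbb ED_u(0)-2\,\mathrm{Re}\,\mathbb Eu(0).\tag{2}$$

Appendix A shows that $\Phi$ is well defined, continuous and positive. It depends only on $d$ and $\alpha$.

**Theorem 1.** *As $p\to\infty$, $\epsilon\sim\epsilon_*(p^{-1/d})$, where*

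$$\epsilon_*(\delta)=\begin{cases}A\,\delta^\theta\;\theta\displaystyle\int_0^\infty r^{2\alpha-\theta-1}\Phi(r)\,dr&\text{(rough)},\\[2mm]2\alpha A\,\Phi(0)\,\delta^{2\alpha}\log(1/\delta)&\text{(critical)},\\[1mm]B\,\Phi(0)\,\delta^{2\alpha}&\text{(smooth)}.\end{cases}\tag{3}$$

*The integral is finite. If $Z_T$ is centered and stationary, the average over $X$ is unnecessary: the error averaged over $Z_T$ alone, divided by $\epsilon_*(p^{-1/d})$, tends to one in $L^1$.*

**Note 1.** The exponent is the one found on the lattice in [1]. At $\theta=2\alpha$, the pure power law stated there needs a logarithmic correction. By Theorem 3, no training set avoids it.

**Note 2.** For rough and critical targets the Student enters only through $\alpha$. Tuning a fixed bandwidth does not even change the prefactor.

**Interpretation.** Let $v_d$ be the volume of the unit ball. The ball of radius $R_p=2\pi(p/v_d)^{1/d}$ contains asymptotically $p$ frequencies. For rough targets, (3) reads

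$$\epsilon\sim\kappa\,\tau(R_p),\qquad \kappa=\theta\,(2\pi)^\theta v_d^{-\theta/d}\int_0^\infty r^{2\alpha-\theta-1}\Phi(r)\,dr.$$

So the error is a universal multiple of the power beyond the first $p$ modes. This power was proposed in [1] as an order of magnitude. The next statement, proved in Appendix D, shows that for a matched Student it becomes exact in large dimension.

**Proposition 1.** *Always $\kappa\ge1$. For given $d$ and $\theta$, the choice $\theta_S=\theta$ minimizes $\kappa$. If $\theta_S=\theta<2$, then $\kappa\le1+C_\theta(\log d)/d$.*

## 3 Linear and curved invariants

Let $K_T$ be an isotropic kernel on $\mathbb R^d$. Assume that its Fourier transform is continuous and positive, with $\tilde K_T(w)\sim c_T|w|^{-d-\theta}$ and $\theta>0$. Put $d_\perp=d-d_\parallel$.

In the *linear model*, which is that of [1], $Z_T$ is the centered Gaussian field whose covariance is $K_T(|x_\parallel|)$, periodized in $x_\parallel$. Its spectrum vanishes unless $w_\perp=0$, and

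$$S(w_\parallel,0)=(2\pi)^{-d_\perp}\int\tilde K_T(w_\parallel,w')\,dw'.\tag{4}$$

In the *curved model*, $Z_T=Z\circ G$. Here $Z$ is the centered Gaussian field on $\mathbb R^d$ with covariance $K_T$, and $G:\mathbb T^d\to\mathbb R^d$ is smooth, nonconstant and of any rank. The target is constant on the level sets of $G$.

Let $\epsilon_{\rm iso}$ be the error in the linear model with $d_\parallel=d$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^d$.

**Theorem 2.** *For every Student with $2\alpha\ge\theta$,*

$$\lim_{p\to\infty}\frac{\epsilon}{\epsilon_{\rm iso}}=\begin{cases}\mathbb E|\omega_\parallel|^\theta=\dfrac{\Gamma(\frac d2)\,\Gamma(\frac{d_\parallel+\theta}2)}{\Gamma(\frac{d_\parallel}2)\,\Gamma(\frac{d+\theta}2)}&\text{(linear model)},\\[4mm]\displaystyle\int_{\mathbb T^d}\mathbb E|\nabla G(x)\,\omega|^\theta\,dx&\text{(curved model)}.\end{cases}$$

The proof is in Appendix B. A closed form exists because $\Phi$ is radial, which comes from the rotation invariance of $\Pi$. A lattice has no such symmetry. When $\theta>2\alpha$ the targets are smooth, and the limit is the ratio of the explicit constants $B$.

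For $d=3$ and a Laplace Teacher ($\theta=1$), the errors for $d_\parallel=1,2,3$ are asymptotically in the proportions $\frac12:\frac\pi4:1$. For $\theta=2$ the ratio is $d_\parallel/d$, so the number of examples needed to reach a small error is multiplied by $(d_\parallel/d)^{d/2}$. Invariants can thus save a very large factor in data while leaving $\beta$ unchanged.

## 4 Lifting the curse by compressing invariants

Let $Z_T$ depend only on $x_\parallel$, and replace $x_\perp$ by $x_\perp/\lambda$. The Student is periodized on the compressed torus. In the original coordinates, its Fourier coefficients become $\tilde K_S(w_\parallel,\lambda w_\perp)$. The factor $\lambda\ge1$ may depend on $p$. We put

$$\delta=(p\lambda^{d_\perp})^{-1/d}.$$

**Theorem 3.** *Let $Z_T$ be rough, critical or smooth.*

*(a) If $\lambda=o(p^{1/d_\parallel})$, then $\epsilon\sim\epsilon_*(\delta)$.*

*(b) If $Z_T$ is also centered, stationary and Gaussian, then for large $p$, uniformly in $1\le\lambda\le p^{1/d_\parallel}$,*

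$$c\,\epsilon_*(\delta)\le\mathbb E\inf_{x_\mu,\,a_\mu}\int_{\mathbb T^d}\Big|Z_T-\sum_{\mu=1}^pa_\mu K_S(\cdot-x_\mu)\Big|^2\le\epsilon\le C\,\epsilon_*(\delta).$$

The proof is in Appendices A and C.

In the linear model with $\theta<2\alpha$, part (a) says that compression multiplies the error by $(1+o(1))\lambda^{-\theta d_\perp/d}$. At $\lambda=p^{1/d_\parallel}$, part (b) gives $\epsilon\asymp p^{-\theta/d_\parallel}$. No estimator based on the $p$ samples has a better order. Indeed, the posterior mean lies in a $p$-dimensional space determined by $X$, so its error is at least the sum of all but the $p$ largest values of $S$.

In (b), the centers and coefficients may be chosen with full knowledge of the target. At $\lambda=1$ the curse of dimensionality therefore survives any ridge, any loss and any active choice of inputs.

## 5 Conclusion

On random inputs, invariants improve the learning curve of an isotropic kernel by an explicit constant factor. Compressing them improves the exponent, up to the optimal value $\theta/d_\parallel$.

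Our results concern uniform inputs on a flat torus and Students of finite smoothness, and the compressed directions are assumed known. The function $\Phi$ is characterized by (2), but we have no closed form for it. The ratios in Theorem 2 and the gain from compression do not require one.

## References

1. J. Paccolat, S. Spigler, M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754.
2. S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods. *J. Stat. Mech.*, 2020.
3. M. Stein. Predicting random fields with increasing dense observations. *Ann. Appl. Probab.*, 1999.
4. K. Ritter. *Average-Case Analysis of Numerical Problems*. Springer, 2000.
5. R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations. arXiv:1911.05570.
6. T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.
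7. D. Sanz-Alonso. Non-asymptotic analysis of Matérn regression. arXiv:2608.22553.
8. Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. NeurIPS, 2023.
9. J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.
10. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
11. P. Sollich. Learning curves for Gaussian processes. NIPS 11, 1999.
12. B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.
13. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
14. F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros. *Math. Comp.*, 2005.
15. R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 1999.
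16. G. Papanicolaou, S. Varadhan. Boundary value problems with rapidly oscillating random coefficients. In *Random Fields*, 1981.
17. A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 2011.
18. F. Deangelis, M. Focardi, C. Zeppieri. Stochastic homogenization of fractional obstacle problems. Preprint, 2026.
19. R. Schaback, H. Wendland. Inverse and saturation theorems for radial basis function interpolation. *Math. Comp.*, 2002.
20. F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.
21. R. DeVore, R. Sharpley. Besov spaces on domains in $\mathbb R^d$. *Trans. Amer. Math. Soc.*, 1993.

## Appendix A. Kernel regression mode by mode

We treat Theorems 1 and 3 together, the first corresponding to $\lambda=1$. Measure the compressed lengths in units of $\delta$. The inputs then lie on a torus $\Omega$ of volume $p$, whose sides $L_i$ equal $1/\delta$ or $(p/\lambda^{d_\parallel})^{1/d}$. The sides are at least one if $\lambda\le p^{1/d_\parallel}$, and they diverge if $\lambda=o(p^{1/d_\parallel})$. Functions and point sets on $\Omega$ are identified with their periodic lifts to $\mathbb R^d$.

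For a frequency $\xi$ of $\Omega$, set

$$m(\xi)=\frac{\delta^\alpha}{\tilde K_S(\xi/\delta)},\qquad u_{X,\xi}=\frac{e_\xi-I_Xe_\xi}{m(\xi)},\qquad Y_\xi=\frac1p\int_\Omega|u_{X,\xi}|^2 .$$

By (1),

$$m(\xi)\asymp(\delta+|\xi|)^\alpha,\qquad \sup_\xi\frac{|m(\xi)-|\xi|^\alpha|}{1+|\xi|^\alpha}\to0\quad\text{as }\delta\to0.\tag{A1}$$

Constants below do not depend on $\Omega$, $\delta$ or $\xi$.

**Theorem A.** *Let $d\ge2$, $\delta\le1$ and $L_i\ge1$.*

1. *$\mathbb EY_\xi\le C$. Moreover $m(\xi)^2\,\mathbb EY_\xi\le C_\eta|\xi|^\eta$ for $|\xi|\ge1$ and every $\eta>0$.*
2. *Problem (2) has a minimizer, unique in law, and $\Phi$ is radial, continuous and positive.*
3. *If $\delta\to0$ and $\min_iL_i\to\infty$, then $\sup_{|\xi|\le r}\mathbb E|Y_\xi-\Phi(|\xi|)|\to0$ for every $r$.*

**Proof.**

### (i) Set-up

Let $s=\alpha/2>d/2$. On $H^s(\Omega)$ define

$$a(f,g)=p\sum_\xi m(\xi)\hat f(\xi)\overline{\hat g(\xi)},\qquad \hat f(\xi)=\frac1p\int_\Omega fe_{-\xi}.$$

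The reproducing kernel of $a$ is a multiple of $K_S$. Hence $F-I_XF$ is the $a$-orthogonal projection of $F$ onto $V_X=\{\varphi\in H^s(\Omega):\varphi|_X=0\}$. In particular,

$$a(u_{X,\xi},\varphi)=\int_\Omega e_\xi\bar\varphi\qquad(\varphi\in V_X).\tag{A2}$$

For a cube $Q\subset\mathbb R^d$, put

$$|f|_Q^2=c_N\iint_{x,\,x+Nz\in Q}\frac{|\Delta_z^Nf(x)|^2}{|z|^{d+\alpha}}\,dx\,dz\le\int_QD_f,\qquad\|f\|_Q^2=\int_Q|f|^2+|f|_Q^2 .$$

Since $N>s$, this is an equivalent Hilbert norm on $H^s(Q)$ [21]. We use three standard facts. The space $H^s(Q)$ embeds compactly in $C(Q)$. Functions in $C^N(Q)$ act on it as bounded multipliers. Only polynomials have $|f|_Q=0$.

Write $Q_t=[-t/2,t/2]^d$, $n_f(x)=\|f\|_{x+Q_1}$ and $\|f\|_*^2=\int_\Omega n_f^2$. Then $|f(x)|\le Cn_f(x)$. By Parseval's identity, $\|f\|_*^2$ is the quadratic form with symbol

$$1+c_N\int\prod_i(1-N|z_i|)_+\;|e^{i\xi\cdot z}-1|^{2N}|z|^{-d-\alpha}\,dz\asymp1+|\xi|^\alpha .$$

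For the lower bound when $|\xi|\ge1$, restrict the integral to $|z|\le1/(2N|\xi|)$. With (A1) this gives

$$c\int_\Omega D_f\le a(f,f)\le C\|f\|_*^2.\tag{A3}$$

Call a function $f_X$ *covariant* if $f_{X-y}=e^{-i\xi\cdot y}f_X(\cdot+y)$ for all $y$. An example is $u_{X,\xi}$. For such a function, the laws of $|f(x)|$, $n_f(x)$ and $D_f(x)$ do not depend on $x$.

### (ii) Holes in the training set

**Lemma 1.** *There is an integer $M$ with the following property. If $t\ge1$ and $f\in H^s(Q_{4t})$ has a zero in each of the $M^d$ equal subcubes of $Q_t$, then $\|f\|^2_{Q_{4t}}\le Ct^\alpha|f|^2_{Q_{4t}}$.*

*Proof.* By scaling, it suffices to prove $\int_{Q_4}|f|^2\le M|f|_{Q_4}^2$ for $t=1$ and some $M$. Otherwise there are functions $f_M$ with the required zeros, $\int_{Q_4}|f_M|^2=1$ and $|f_M|^2_{Q_4}<1/M$. A subsequence converges uniformly. The limit is a polynomial by Fatou's lemma, it vanishes on $Q_1$, and it has norm one. This is impossible. ∎

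In the situation of the lemma, we obtain

$$|f(x)|^2+n_f(x)^2\le Ct^\alpha\int_{Q_{4t}}D_f\qquad(x\in Q_{3t}).\tag{A4}$$

Let $L=\max_iL_i$. A *scale* is a number $t=2^jL\ge1$ with $j\in\mathbb Z$. Let $\bar Q_t$ be the image of $Q_t$ in $\Omega$. Its volume is $b_t=\prod_i\min(t,L_i)$.

A scale $t$ is *populated* if $\bar Q_t$ contains at least $b_t-b_t^{3/4}$ training points. It is *good* if, in addition, the lift of $X$ meets each of the $M^d$ subcubes of $Q_t$. Every scale $t\ge ML$ is good. Let $h=h(X)$ be the smallest good scale.

Let $\mathcal F_t$ be generated by the points outside $\bar Q_t$. It determines the number of points inside, and these are conditionally independent and uniform.

**Lemma 2.** *Let $t\ge2$ be a scale. On the event that $t$ is populated, the probability given $\mathcal F_t$ that $t$ or $t/2$ is not good is at most $Ce^{-c\sqrt t}$. Consequently $\mathbb P(h=t\mid\mathcal F_t)\le Ce^{-c\sqrt t}$ for every scale.*

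*Proof.* We may assume that $t$ is large and $t<2ML$. Then $b=b_t\ge t/(2M)$, and $\bar Q_t$ contains at least $b/2$ points. The image of a subcube of $Q_t$ or $Q_{t/2}$ lies in $\bar Q_t$ and has volume at least $(2M)^{-d}b$. So it is empty with probability at most $e^{-cb}$.

It remains to see that $t/2$ is populated. If $t>L$, then $\bar Q_{t/2}=\Omega$ and this is automatic. Otherwise $\gamma=b_{t/2}/b$ lies in $[2^{-d},1/2]$. The number of points in $\bar Q_{t/2}$ dominates a binomial variable with parameters $\lceil b-b^{3/4}\rceil$ and $\gamma$. Its mean exceeds the threshold $\gamma b-(\gamma b)^{3/4}$ by at least $(\gamma^{3/4}-\gamma)b^{3/4}$. Hoeffding's inequality bounds the probability of failure by $e^{-c\sqrt b}$. ∎

### (iii) Clusters in the training set

This is the step that requires $d\ge2$.

**Lemma 3.** *For $|\xi|\ge1$ there is a covariant $F\in C^N(\Omega)$, equal to $e_\xi$ on $X$, such that $\mathbb E\,n_F(0)^{2+\eta}\le C_\eta|\xi|^{2N\eta}$ for $0<\eta<1$.*

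*Proof.* Let $z_1,\dots,z_k$ be the training points in $y+Q_{1/2}$. The polynomial

$$P_y(x)=\sum_ie_\xi(z_i)\prod_{j\ne i}\frac{(x-z_j)\cdot(z_i-z_j)}{|z_i-z_j|^2}$$

interpolates $e_\xi$ at these points. In a submultiplicative $C^N$ norm on that cube, it is bounded by $W_y=\sum_i\prod_{j\ne i}(C_0/|z_i-z_j|)$.

For $1\le q<d$, the inequality $k\le2^{k-1}$ gives $W_y^q\le\sum_i\prod_{j\ne i}(2C_0/|z_i-z_j|)^q$. Conditioning on one point and integrating over the others,

$$\mathbb EW_y^q\le\Big(1+\frac1p\int_{Q_1}(2C_0/|z|)^q\,dz\Big)^{p-1}\le C_q .$$

Let $F_y=P_y$ if $W_y\le|\xi|^N$, and $F_y=e_\xi$ otherwise. Take a smooth $\psi$ supported in $Q_{1/2}$ with integral one, and set $F(x)=\int\psi(x-y)F_y(x)\,dy$. This function is periodic, covariant and equal to $e_\xi$ on $X$. Also

$$n_F(0)\le C\int_{Q_2}\min(W_y,|\xi|^N)\,dy.$$

Conclude with Jensen's inequality and $\min(W,|\xi|^N)^{2+\eta}\le|\xi|^{2N\eta}W^{2-\eta}$. ∎

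### (iv) Regression near a hole

Interpolation is nonlocal, so the error might concentrate in rare holes. We exclude this by resampling the hole.

**Lemma 4.** *Let either $F=e_\xi/m(\xi)$ and $\Lambda=1$, or let $F$ be given by Lemma 3 and $\Lambda=|\xi|^{2N\eta}$. Put $f=I_XF$ and $v=F-f$. Then, with constants that may depend on $\eta$,*

$$\mathbb E\,a(v,v)\le C\Lambda p,\qquad\mathbb E\big[|v(0)|^2;\,h=t\big]\le C\Lambda e^{-c\sqrt t}.$$

*Proof.* **Energy.** Let $E=\mathbb E\,a(v,v)/p$. By (A3), (A4) and covariance,

$$\mathbb E[|v(0)|^2;\,h=t]\le Ct^{\alpha+d}E.\tag{A5}$$

In the first case $E\le1/m(\xi)$ is finite. By (A2), the Cauchy–Schwarz inequality and Lemma 2,

$$E\le\mathbb E|v(0)|\le\sum_t\mathbb P(h=t)^{1/2}(Ct^{\alpha+d}E)^{1/2}\le C\sqrt E .$$

In the second case $a(v,v)\le a(F,F)\le C\|F\|_*^2$. Thus $E\le C\Lambda$ in both cases. By (A5), only large $t$ remains to be treated.

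Let $\rho$ represent the functional $a(f,\cdot)$ in the inner product of $\|\cdot\|_*$. It is covariant, and

$$|a(f,\varphi)|\le\int_\Omega n_\rho n_\varphi\qquad(\varphi\in H^s(\Omega)).\tag{A6}$$

The norm of $a(F,\cdot)$ is at most $\sqrt p$ in the first case and $C\|F\|_*$ in the second. The norm of $a(v,\cdot)$ is at most $Ca(v,v)^{1/2}$. Therefore

$$\mathbb E\,n_\rho(0)^2+\mathbb ED_v(0)\le C\Lambda.\tag{A7}$$

**Comparison of two training sets.** Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_t$. Primes denote objects built from $X'$. Suppose that $t$ is good for both sets.

Define $g\in V_X$ by $a(\varphi,g)=\varphi(0)$ for all $\varphi\in V_X$. The cube $Q_{4t}$ covers $\Omega$ at most $Ct^d$ times. So (A3) and (A4) give $a(g,g)\le Ct^{\alpha+d}$, and then $n_g\le Ct^{\alpha+d}$ on $Q_{3t}$.

Take $\chi$ equal to one on $\bar Q_t$ and zero outside $\bar Q_{2t}$, with $\|\chi\|_{C^N}\le C$. A product of one-dimensional cutoffs works, with the $i$-th factor equal to one if $L_i\le2t$.

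The function $H=\chi F+(1-\chi)f'$ equals $F$ on $X$. Indeed, a point of $X$ where $\chi\ne1$ belongs to $X'$, and there $f'=F'=F$. So $H-f$ belongs to $V_X$, and its value at the origin is $v(0)$. Moreover $a(f,g)=0$, and $a(f',(1-\chi)g)=0$ because $(1-\chi)g\in V_{X'}$. Hence

$$v(0)=a(H,g)=a\big(\chi(F-F'+v'),g\big)+a(f',\chi g).$$

For any $\varphi$, we have $n_{\chi\varphi}\le Cn_\varphi$, and $n_{\chi\varphi}$ vanishes outside $\bar Q_{3t}$. Use (A3) for the first term, (A4) for $v'$, and (A6) for the last term. This gives

$$|v(0)|^2\le Ct^C\int_{Q_{4t}}\big(n_{F-F'}^2+D_{v'}+n_{\rho'}^2\big).\tag{A8}$$

**Averaging.** On $\{h(X)=t\}$ the scale $t$ is populated. By Lemma 2, for large $t$ it is good for $X'$ with probability at least $1/2$ given $X$. So $\mathbb E[|v(0)|^2;h=t]$ is at most twice the expectation of the right side of (A8) on $\{h(X)=t\}$.

The last two terms in (A8) depend only on $X'$. By conditional independence, Lemma 2 and (A7), they contribute at most $C\Lambda t^Ce^{-c\sqrt t}$. The first term vanishes in the first case. In the second case, Hölder's inequality and Lemma 3 bound its contribution by $C\Lambda t^C\,\mathbb P(h=t)^{\eta/(2+\eta)}$. Decreasing $c$ absorbs the powers of $t$. ∎

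Now sum over the scales. In the first case $v=u_{X,\xi}$, so $\mathbb EY_\xi\le C$. In the second case $m(\xi)u_{X,\xi}=e_\xi-F+v$, so $m(\xi)^2\mathbb EY_\xi\le C_\eta|\xi|^{2N\eta}$. This proves part 1 of Theorem A.

### (v) The Poisson limit

Take a sequence of problems, indexed by $n$, with $\delta\to0$, $\min_iL_i\to\infty$ and $\xi_n\to\xi$. Every $\xi\in\mathbb R^d$ arises in this way. Write $u_n=u_{X_n,\xi_n}$. For a random $\varphi\in V_{X_n}$, set

$$J_n(\varphi)=\frac1p\,\mathbb E\Big[a(\varphi,\varphi)-2\,\mathrm{Re}\int_\Omega e_{-\xi_n}\varphi\Big].$$

By (A2),

$$J_n(\varphi)-J_n(u_n)=\frac1p\,\mathbb E\,a(\varphi-u_n,\varphi-u_n).\tag{A9}$$

By (A1), replacing $a(\varphi,\varphi)$ by $\int_\Omega D_\varphi$ changes $J_n$ by $o(1)$, provided that $p^{-1}\mathbb E\int_\Omega(D_\varphi+|\varphi|^2)$ stays bounded.

**Compactness.** Lemma 4 gives $\mathbb E\|u_n\|_{Q_t}^2\le Ct^d$. Hence $(X_n,u_n)$ is tight, for vague convergence of the points and locally uniform convergence of the functions. Along a subsequence it converges in law to a pair $(\Pi,u)$, with $\Pi$ Poisson. By Skorokhod's theorem we may take the convergence to be almost sure.

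Stationarity and the zeros pass to the limit. Fatou's lemma applies to $|u_n(0)|^2$ and to $D_{u_n}(0)$. Also $\mathbb Eu_n(0)\to\mathbb Eu(0)$, by the bound on second moments. Thus $u$ is admissible and

$$J_\xi(u)\le\liminf J_n(u_n).\tag{A10}$$

**Competitors.** Let $u^*$ be admissible and let $\varepsilon>0$. We construct $\varphi_n\in V_{X_n}$ such that

$$\limsup J_n(\varphi_n)\le J_\xi(u^*)+\varepsilon,\qquad\limsup\frac1p\,\mathbb E\int_\Omega|\varphi_n|^2\le\mathbb E|u^*(0)|^2.\tag{A11}$$

Take a smooth $\chi$ with $0\le\chi\le1$, supported at distance $c_0>0$ inside $Q_1$. Put $U=\chi(\cdot/\ell)\,u^*$. The function $\mathbb E\,u^*(x+z)\overline{u^*(x)}$ depends only on $z$ and is continuous. Its spectral measure $\nu$ is finite and satisfies $\int|\zeta|^\alpha\,\nu(d\zeta)=\mathbb ED_{u^*}(0)$. By Plancherel's identity and dominated convergence, as $\ell\to\infty$,

$$\ell^{-d}\,\mathbb E\int_{\mathbb R^d}D_U=\iint\Big|\zeta+\frac k\ell\Big|^\alpha|\tilde\chi(k)|^2\frac{dk}{(2\pi)^d}\,\nu(d\zeta)\longrightarrow\mathbb ED_{u^*}(0)\int\chi^2 .$$

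Also $\ell^{-d}\,\mathbb E\int e_{-\xi}U=\mathbb Eu^*(0)\int\chi$ and $\ell^{-d}\,\mathbb E\int|U|^2\le\mathbb E|u^*(0)|^2$.

Fix $\ell$, and pack $(1-o(1))p/\ell^d$ cubes $y_j+Q_\ell$ in $\Omega$. Given $X_n$, draw $U_j$ from the conditional law of $U$ given $\Pi\cap Q_\ell=(X_n-y_j)\cap Q_\ell$. Set

$$\varphi_n=\sum_je_{\xi_n}(y_j)\,U_j(\cdot-y_j).$$

With $b=\ell^d$, the law of $(X_n-y_j)\cap Q_\ell$ has a density with respect to that of $\Pi\cap Q_\ell$. On configurations of $k\le p$ points it equals

$$e^b\,\frac{p!}{(p-k)!\,p^k}\,(1-b/p)^{p-k}.$$

This density is at most $e^b$ and tends to one. Hence $\varphi_n$ vanishes on $X_n$ almost surely, and expectations of integrable functionals of $U_j$ converge to those of $U$.

If $|z|<c_0\ell/N$, each difference $\Delta_z^N\varphi_n(x)$ involves at most one cube. Bounding the other differences by the $L^2$ norm gives

$$\int_\Omega D_{\varphi_n}\le\sum_j\int_{\mathbb R^d}\big(D_{U_j}+C(c_0\ell)^{-\alpha}|U_j|^2\big).$$

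So $\varphi_n\in V_{X_n}$, and

$$\limsup J_n(\varphi_n)\le\ell^{-d}\,\mathbb E\int_{\mathbb R^d}\big(D_U+C(c_0\ell)^{-\alpha}|U|^2-2\,\mathrm{Re}\,e_{-\xi}U\big).$$

Choosing $\int\chi$ close to one, and then $\ell$ large, proves (A11). Together, (A9)–(A11) show that $u$ minimizes $J_\xi$ and that $J_n(u_n)\to J_\xi(u)$.

**Uniqueness.** Couple two minimizers $u^1,u^2$ so that they are independent given $\Pi$. The conditional laws of $e_{-\xi}u^i$ commute with each translation almost surely, so the coupling is stationary. Thus $(u^1+u^2)/2$ is admissible, and the parallelogram identity gives $\mathbb ED_{u^1-u^2}(0)=0$.

Almost surely, $\Pi$ meets all the subcubes of $Q_t$ for every large integer $t$. Lemma 1 then gives $u^1=u^2$. So the minimizer is unique and is a function of $\Pi$. In particular, the stationary field $|u|^2$ is ergodic. Since rotations preserve the law of $\Pi$, uniqueness also shows that $\Phi$ is radial.

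**Convergence of the second moment.** Write $[\varphi]^2=p^{-1}\mathbb E\int_\Omega|\varphi|^2$, and take $u^*=u$ in (A11). At points $x$ where $h(X_n-x)\le t$, apply (A4) to $u_n-\varphi_n$. At the other points, apply Lemma 4 to $u_n$. This gives

$$[u_n]\le[\varphi_n]+\Big(Ct^{\alpha+d}\,p^{-1}\mathbb E\,a(u_n-\varphi_n,u_n-\varphi_n)\Big)^{1/2}+Ce^{-c\sqrt t}.$$

By (A9) and (A11),

$$\limsup\,[u_n]\le\Phi(|\xi|)^{1/2}+(Ct^{\alpha+d}\varepsilon)^{1/2}+Ce^{-c\sqrt t}.$$

Let $\varepsilon\to0$ and then $t\to\infty$. With Fatou's lemma, we get $\mathbb E|u_n(0)|^2\to\Phi(|\xi|)$.

By Scheffé's lemma, $\int_{Q_t}|u_n|^2$ now converges in $L^1$. Since $Y_{\xi_n}$ is an average of translates of $t^{-d}\int_{Q_t}|u_n|^2$,

$$\limsup\mathbb E|Y_{\xi_n}-\Phi(|\xi|)|\le\mathbb E\Big|t^{-d}\int_{Q_t}|u|^2-\Phi(|\xi|)\Big|.$$

The right side tends to zero as $t\to\infty$, by the ergodic theorem. The limit does not depend on the subsequence, so the convergence holds along the whole sequence.

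**Continuity and positivity.** Given $\xi^{(k)}\to\xi$, choose for each $k$ a cubic torus of side larger than $k$, and a frequency within $1/k$ of $\xi^{(k)}$ at which $\mathbb EY$ is within $1/k$ of $\Phi(|\xi^{(k)}|)$. Applying the convergence to this sequence shows that $\Phi$ is continuous. Convergence along all sequences $\xi_n\to\xi$ then gives part 3.

Finally, let $\psi\ge0$ be smooth, nonzero and supported in the unit ball. The field $e_\xi\cdot(\psi*\mathbf 1_{\{\mathrm{dist}(\cdot,\Pi)>1\}})$ is admissible and has positive mean at the origin. Its small positive multiples have $J_\xi<0$. Hence the minimizer has $\mathbb Eu(0)\ne0$, and $\Phi>0$. This completes the proof of Theorem A. ∎

### (vi) Summation over the modes

We deduce Theorem 1, Theorem 3(a) and the upper bound in Theorem 3(b).

The prediction at $x$ has the form $\sum_{y\in X-x}c_y(X-x)\,Z_T(x+y)$, and $X-x$ has the law of $X$. Replace $X-x$ by $X$ and apply Parseval's identity in $x$. This gives

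$$\epsilon=\sum_wS(w)\,\mathbb E\Big|1-\sum_{y\in X}c_y(X)e^{i\xi\cdot y}\Big|^2=\sum_wS(w)\,m(\xi)^2\,\mathbb EY_\xi,\qquad\xi=\delta w.\tag{A12}$$

Compression does not affect the frequencies $(w_\parallel,0)$, so this formula covers both theorems.

Let $\Sigma(r)=\sum_{|\xi|\le r}S(w)m(\xi)^2$. For each fixed $r>0$, summation by parts and (1) give, as $\delta\to0$,

$$\Sigma(r)\sim\begin{cases}A\delta^\theta\,\dfrac{\theta\,r^{2\alpha-\theta}}{2\alpha-\theta}&\text{(rough)},\\[2mm]2\alpha A\,\delta^{2\alpha}\log(1/\delta)&\text{(critical)},\\ B\,\delta^{2\alpha}&\text{(smooth)}.\end{cases}\tag{A13}$$

**Large $|\xi|$.** Let $r\ge1$. In the rough and critical cases, part 1 of Theorem A with $\eta=\theta/2$ bounds the contribution of $|\xi|>r$ to (A12) by $C\delta^\theta r^{-\theta/2}$. In the smooth case, the bound $\mathbb EY_\xi\le C$ makes it $o(\delta^{2\alpha})$.

In the limit, part 1 also gives $\Phi\le C$ and $r^{2\alpha}\Phi(r)\le C_\eta r^\eta$ for $r\ge1$. So the integral in (3) converges. The modes $|\xi|\le1$ contribute at most $C\Sigma(1)$, and therefore $\epsilon\le C\epsilon_*(\delta)$ for small $\delta$ whenever all sides are at least one.

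**Bounded $|\xi|$.** Suppose that the sides diverge. By part 3, the modes $|\xi|\le r$ contribute $\int_{[0,r]}(\Phi+o(1))\,d\Sigma$. In the rough case, (A13) shows that $\delta^{-\theta}d\Sigma$ converges weakly to the measure with density $A\theta r^{2\alpha-\theta-1}$. In the other two cases, $d\Sigma/\Sigma(r)$ converges to a unit mass at zero. Letting $\delta\to0$ and then $r\to\infty$ gives $\epsilon\sim\epsilon_*(\delta)$.

If $Z_T$ is centered and stationary, the error at fixed $X$ is $\sum_wS\,m^2Y_\xi$. Its $L^1$ distance to $\epsilon$ is at most

$$o(1)\,\Sigma(r)+2\sum_{|\xi|>r}S\,m^2\,\mathbb EY_\xi .$$

The same estimates show that this distance is $o(\epsilon_*)$. ∎

## Appendix B. Spectra of the invariant targets

Put $A_d=c_T|\mathbb S^{d-1}|/((2\pi)^d\theta)$. For any $d\times d$ matrix $P$, polar coordinates give

$$\frac{c_T}{(2\pi)^d}\int_{|P\zeta|>1}|\zeta|^{-d-\theta}\,d\zeta=A_d\,\mathbb E|P\omega|^\theta.\tag{B1}$$

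By Theorem 1, it suffices to compute $A$ in each model.

**Linear model.** Substitute $w'=|w_\parallel|\,\zeta$ in (4). Dominated convergence gives

$$S(w_\parallel,0)\sim\frac{c_T}{(2\pi)^{d_\perp}}\int|(w_\parallel,w')|^{-d-\theta}\,dw',$$

which is a multiple of $|w_\parallel|^{-d_\parallel-\theta}$. Comparing the sum over $2\pi\mathbb Z^{d_\parallel}$ with an integral and using (B1), we find $A=A_d\,\mathbb E|\omega_\parallel|^\theta$. For $d_\parallel<d$, the variable $|\omega_\parallel|^2$ has the law $\mathrm{Beta}(d_\parallel/2,d_\perp/2)$, which gives the Gamma functions.

**Curved model.** Let $f_k=e^{ik\cdot G}$ and $\pi(k,R)=\sum_{|w|>R}|\hat f_k(w)|^2$. Then

$$\tau(R)=(2\pi)^{-d}\int\tilde K_T(k)\,\pi(k,R)\,dk .$$

Fix an integer $n>\theta/2$. Differentiating $f_k$ $n$ times shows that

$$\pi(k,R)\le\min\big(1,\;C(1+|k|)^{2n}R^{-2n}\big).$$

Put $k=R\zeta$. The probability measure with masses $|\hat f_k(w)|^2$ at the points $w/R$ has characteristic function

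$$y\mapsto\int_{\mathbb T^d}e^{iR\zeta\cdot(G(x+y/R)-G(x))}\,dx\longrightarrow\int_{\mathbb T^d}e^{i\zeta\cdot\nabla G(x)y}\,dx .$$

So it converges weakly to the law of $\nabla G(x)^{\mathsf T}\zeta$ with $x$ uniform. By Fubini's theorem, for almost every $\zeta$ this law gives no mass to the unit sphere. For such $\zeta$,

$$\pi(R\zeta,R)\to\mathrm{vol}\{x:|\nabla G(x)^{\mathsf T}\zeta|>1\}.$$

The region $|k|\le1$ contributes $O(R^{\theta-2n})$ to $R^\theta\tau(R)$. Elsewhere the integrand in $\zeta$ is dominated by $C|\zeta|^{-d-\theta}\min(1,|\zeta|^{2n})$. By (B1), $A=A_d\int\mathbb E|\nabla G(x)^{\mathsf T}\omega|^\theta dx$. A matrix and its transpose have the same singular values, so Theorem 2 follows. ∎

## Appendix C. Lower bound for arbitrary centers

We use the units of Appendix A. The torus $\Omega$ contains $\prod_i\lfloor4L_i\rfloor\ge9p$ disjoint open cubes of side $1/4$. Place in each a translate $\psi_j$ of a fixed smooth bump $\psi$ with integral one.

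Let $\mathcal L$ be the Fourier multiplier with symbol $m$, and set $\gamma_j=\int_\Omega Z_T\,\mathcal L\psi_j$. These are centered Gaussian variables with common variance

$$\sigma^2=\sum_wS(w)\,m(\xi)^2|\tilde\psi(\xi)|^2\ge\tfrac12\Sigma(r_0)\ge c\,\epsilon_*(\delta).$$

Here $r_0$ is a small constant, and the last step is (A13).

Let $\hat Z$ be any combination of $p$ translates of $K_S$. Let $\mathcal J$ be the set of cubes that contain none of its centers, and put $\varphi=\sum_{j\in\mathcal J}\gamma_j\psi_j$. The integral $\int K_S(\cdot-x)\,\mathcal L\varphi$ is proportional to $\varphi(x)$, so $\int\hat Z\,\mathcal L\varphi=0$.

By (A1) and the disjointness of the supports, $\|\mathcal L\varphi\|_2^2\le C\|(1-\nabla^2)^N\varphi\|_2^2\le C\sum_{\mathcal J}\gamma_j^2$. Applying the Cauchy–Schwarz inequality to $\sum_{\mathcal J}\gamma_j^2=\int(Z_T-\hat Z)\,\mathcal L\varphi$ gives

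$$\int_\Omega|Z_T-\hat Z|^2\ge c\sum_{\mathcal J}\gamma_j^2\ge c\,\sigma^2\big(\#\{j:|\gamma_j|\ge\sigma\}-p\big).$$

The last expression does not depend on $\hat Z$. Since $\mathbb P(|\gamma_j|\ge\sigma)>1/4$, its expectation is at least $c\sigma^2p$. Dividing by the volume $p$ completes the proof of Theorem 3. ∎

## Appendix D. The constant in large dimension

The constant $\kappa$ depends on the target only through $\theta$. We may therefore compute it for the centered stationary Gaussian field with $S(w)=(1+|w|^2)^{-(d+\theta)/2}$.

Given $X$, the prediction lies in a fixed space of dimension $p$. By Ky Fan's principle, $\epsilon$ is at least the sum of all but the $p$ largest values of $S$. This sum is equivalent to $\tau(R_p)$, so $\kappa\ge1$. The Student with $\tilde K_S=S$ computes the conditional expectation, so $\theta_S=\theta$ minimizes $\kappa$.

Now take this Student and let $\theta<2$. Let $V$ be the conditional variance of $Z_T$ at a new uniform point $x_0$, so that $\epsilon=\mathbb EV$. Let $\mathbb K$ be the Gram matrix of all $p+1$ points, and let $t>0$.

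By the Schur complement formula, the diagonal entry of $\mathbb K(\mathbb K+t)^{-1}$ at $x_0$ equals $V_t/(V_t+t)$. Here $V_t\ge V$ is the conditional variance when the $p$ observations carry noise of variance $t$.

Let $k$ be the number of frequencies with $|w|\le R$. Then $\mathbb K$ is the sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace $(p+1)\tau(R)$. Exchangeability and Weyl's inequality give

$$(p+1)\,\mathbb E\frac V{V+t}\le\mathbb E\,\mathrm{Tr}\,\mathbb K(\mathbb K+t)^{-1}\le k+\frac{(p+1)\tau(R)}t .$$

Use $V\le tV/(V+t)+V^2/t$ and optimize over $t$. We obtain

$$\epsilon\le\tau(R)+2\sqrt{(k/p)\,\mathbb EV^2}.\tag{D1}$$

Let $r$ be the distance from $x_0$ to $X$. Predicting by the nearest neighbor shows that

$$V\le\sum_wS(w)\min(4,|w|^2r^2)=2r^2\int_0^{2/r}y\,\tau(y)\,dy\sim C_\theta Ar^\theta\qquad(r\to0).$$

Also $\mathbb P(r>y)=(1-v_dy^d)^p$ for $y\le1/2$. So values of $r$ bounded away from zero have exponentially small probability, and $\mathbb Er^{2\theta}\sim\Gamma(1+2\theta/d)(pv_d)^{-2\theta/d}$. Since $V$ is bounded and $v_d\ge(2/\sqrt d)^d$,

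$$\limsup_{p\to\infty}\frac{\sqrt{\mathbb EV^2}}{\tau(R_p)}\le C_\theta\,v_d^{-2\theta/d}\le C_\theta\,d^\theta .$$

Take $R=\gamma^{1/d}R_p$ in (D1), so that $k\sim\gamma p$. Then $\kappa\le\gamma^{-\theta/d}+C_\theta d^\theta\sqrt\gamma$. The choice $\gamma=d^{-2\theta-2}$ proves Proposition 1. ∎
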